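# Spectral Balance: Mendelian Randomization with Many Weak Invalid Instruments that Interact with Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedasticity of the exposure identifies a causal effect when every genetic instrument is pleiotropic, provided that the instruments do not interact with unmeasured confounders. We allow every instrument to interact with an unknown number of confounders in both the exposure and outcome equations. Unless the two sets of interaction profiles overlap, the confounders contribute equally many positive and negative eigenvalues to an observable matrix pencil. The causal effect is then located by the sign change of the pencil's signature.

We also find the minimax estimation rate. With $n$ individuals, $m$ instruments, $r$ interacting confounders, signal strength $v$ and profile correlation at most $\rho$, it is $\min\{1,\Gamma^r\sqrt{m/n}/v\}$, where $\Gamma=(1+\rho)/(1-\rho)$. The optimal diameter of an identification-robust confidence set has $\Gamma^{2r}$ in place of $\Gamma^r$. Under a spectral gap, we construct an asymptotically normal estimator with error of order $1/(\sqrt n\,v)$.

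*Keywords:* Causal inference; gene–environment interaction; heteroscedasticity; law of inertia; minimax rate; pleiotropy

## 1 Introduction

### 1.1 A remaining challenge in Mendelian randomization

Mendelian randomization (MR) treats single nucleotide polymorphisms (SNPs) as instruments for an exposure. Most SNPs are weak, and many affect the outcome directly. The GENIUS-MAWII method of Ye, Liu, Sun and Tchetgen Tchetgen (2024) handles both problems by using the dependence of the exposure variance on the SNPs.

This strategy contains a tension. The usual explanation for heteroscedasticity is that SNPs interact with unmeasured environmental factors. Identification requires that those factors not be confounders. Yet diet and physical activity, for example, may modify genetic effects on body mass index and also affect blood pressure.

Ye et al. (2024, Section 6.2) simulate this situation. When 20 of 100 SNPs interact with one confounder in both equations, coverage of their 95% interval falls as low as 0.2%. Their overidentification test detects the violation in that design, but a rejection leaves the analyst without an estimate. We ask whether the causal effect can still be learned, and how accurately.

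### 1.2 Prior work

One line of work starts from Lewbel (2012), who assumes that the product of the structural errors is uncorrelated with the instruments. Tchetgen Tchetgen et al. (2021) develop this idea for MR. They admit interactions only under orthogonality conditions that keep the error covariance constant, and Spiller et al. (2022) examine these assumptions critically. Ye et al. (2024), Wang et al. (2025) and Zhang et al. (2025) add nuisance parameters to the many weak moment theory of Newey and Windmeijer (2009), taking the moments to be valid. Zou et al. (2026) extend Lewbel's restriction to causal graphs.

A second line lets the error covariance vary in a prescribed way. Klein and Vella (2010) keep the error correlation constant. In the literature following Rigobon (2003), shocks have varying variances and fixed loadings, which leads to eigenvalue constructions; see Milunovich (2026). Lewbel et al. (2024) instead use independent non-Gaussian shocks. In our problem the loadings vary with the instruments, and all latent variables may be Gaussian.

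A third line restricts the invalidity itself, through a valid majority (Han, 2008; Kang et al., 2016; Bowden et al., 2016) or through zero correlation between instrument strengths and direct effects (Kolesár et al., 2015; Bowden et al., 2015). Our identification formula is a matrix analogue of the median rule. Also related are principal Hessian directions (Li, 1992) and identification of a panel regression coefficient by rank minimization (Moon and Weidner, 2018).

### 1.3 Our contributions

We make three contributions.

1. We identify the causal effect under dense SNP–confounder interactions in both equations (Theorem 1). No valid SNP is needed. The valid signal may have rank one while the contamination has rank $m-1$. We characterize exactly when the resulting set is a single point.
2. We determine the optimal rates for confidence sets and for estimation, jointly in $n$, $m$, $r$ and $v$ (Theorems 2 and 3). Each additional confounder multiplies the minimax error by $\Gamma$ and the optimal confidence diameter by $\Gamma^2$. Our procedures do not use $r$ or $v$.
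3. Under a spectral gap, we obtain Wald inference at a faster rate (Theorem 4). Estimated polygenic scores can be used even when they are inconsistent, because they leave the estimand exactly unchanged.

Section 2 introduces the model and Section 3 treats identification. Sections 4 and 5 treat inference, and Section 6 discusses limitations. The Supplement contains the proofs.

## 2 Review of GENIUS and the interaction model

We observe $n$ independent copies of $(Z,A,Y)$, where $Z$ holds $m$ allele counts, $A$ is the exposure and $Y$ is the outcome. We write $Z$ as centered at its mean, although no procedure below requires that mean. Let $R_A=A-E(A\mid Z)$ and $R_Y=Y-E(Y\mid Z)$. For an unmeasured $U\perp Z$ of any dimension, suppose that

$$E(Y\mid A,U,Z)=\beta_0A+\alpha(Z)+\xi_y(U)+Z^T\eta_y(U),\tag{1}$$

$$E(A\mid U,Z)=\gamma(Z)+\xi_a(U)+Z^T\eta_a(U).\tag{2}$$

All functions are unknown and all variables are square integrable. Without loss of generality, the functions of $U$ have mean zero.

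GENIUS sets $\eta_a=\eta_y=0$. Then $\operatorname{Cov}(A,Y-\beta_0A\mid Z)$ is constant, so $\beta_0$ solves

$$E\{ZR_A(Y-bA)\}=0.\tag{3}$$

**Example 1.** After rescaling, the violation design of Ye et al. (2024) is

$$A=\gamma^TZ+(a_0+\eta_A^TZ)U+(s_0+\delta^TZ)\epsilon_A,\qquad Y=\beta_0A+\alpha^TZ+(y_0+\eta_Y^TZ)U+\epsilon_Y,$$

up to intercepts. Here $U,\epsilon_A,\epsilon_Y$ are centered normal variables, independent of each other and of $Z$, and the first two have unit variance.

The bias in this example can escape the overidentification test. Take independent SNPs with allele frequency $1/2$, and let $\delta=\eta_Y=0$ and $a_0=y_0=1$. The left side of (3) equals $\{1+2(\beta_0-b)\}\operatorname{Var}(Z)\eta_A$. Thus, for every $\eta_A$, all $m$ equations hold exactly at $\beta_0+1/2$.

## 3 Identification theory

Let $K=E\{\eta_a(U)\eta_y(U)^T\}$ and $H=(K+K^T)/2$. Iterated expectations in (1) and (2) give

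$$\operatorname{Cov}(A,Y-\beta_0A\mid Z=z)=E\{(\xi_a+z^T\eta_a)(\xi_y+z^T\eta_y)\}=\text{an affine function of }z+z^THz.\tag{4}$$

We call $\operatorname{rank}(K)$ the number of interacting confounders. Independent factors that interact in only one equation do not enter $K$, and their number is unrestricted.

**Assumption 1 (quadratic heteroscedasticity).** No nonzero polynomial of degree at most two vanishes on the support of $Z$. The function $\operatorname{Var}(A\mid Z=z)$ is an affine function plus $z^TVz$, with $V\succeq0$.

This assumption concerns observed variables only. The variance has this form whenever heteroscedasticity arises from additive SNP effects that vary across individuals independently of $Z$.

By (4), the quadratic part of $\operatorname{Cov}(A,Y\mid Z=z)$ has matrix $C=H+\beta_0V$. The observed distribution therefore determines the pencil

$$H(b)=C-bV=H+(\beta_0-b)V.$$

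**Assumption 2 (no shared profile).** $\operatorname{col}(K)\cap\operatorname{col}(K^T)=\{0\}$.

In Example 1, $K=\eta_A\eta_Y^T$, so the assumption fails only if $\eta_A$ and $\eta_Y$ are nonzero and parallel. In general it excludes a latent trait whose variance depends on the SNPs and which enters $A$ and $Y-\beta_0A$ in fixed nonzero proportions. Such a trait mimics exposure noise with a different causal effect.

For a symmetric matrix $M$, let $\operatorname{sig}(M)$ be the number of positive eigenvalues minus the number of negative eigenvalues. Define

$$\mathcal I=\{b:\operatorname{sig}H(b)=0\},$$

and let $\nu$ be the rank of the quadratic form $V$ restricted to $\ker H$.

**Theorem 1.** *Suppose that (1), (2) and Assumption 1 hold.*

*(a) Under Assumption 2, $\mathcal I$ is an interval containing $\beta_0$. It equals $\{\beta_0\}$ if and only if $\nu\ge1$.*

*(b) More generally, let $s=\dim\{\operatorname{col}(K)\cap\operatorname{col}(K^T)\}$. If $\nu>s$, then $\operatorname{sig}H(b)$ is positive for all $b<\beta_0$ and negative for all $b>\beta_0$.*

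*(c) Given symmetric $C$, $V\succeq0$ and a bounded set $B$, there is one observed distribution with these matrices that is compatible with (1), (2) and Assumption 2 for every effect in $\mathcal I\cap B$. Without Assumption 2, it is compatible with every effect in $B$.*

The idea behind (a) is short. A confounder contributes a product of two linear forms to (4). A product of two linearly independent forms is a difference of two squares, so confounders add positive and negative eigenvalues in pairs. A wrong value of $b$ adds a semidefinite matrix, which breaks this balance. When $V$ is invertible, $\beta_0$ is a median of the eigenvalues of $V^{-1}C$.

Part (c) shows that no smaller set determined by $(C,V)$ is valid throughout the model.

In Example 1, $V=\eta_A\eta_A^T+\delta\delta^T$. Hence $\beta_0$ is identified whenever $\eta_A,\eta_Y,\delta$ are linearly independent, as they are almost surely in the simulation of Ye et al. It is also identified in the example where the overidentification test fails, since there $H=0$ and $V\ne0$ for $\eta_A\neq0$.

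Identification does not depend on a linear coding of the SNPs. Additivity across one division of the genome can take its place.

**Proposition 1.** *Let $Z=(Z^{(1)},Z^{(2)})$ have product support, and let*

$$A=\gamma(Z)+f_a(Z)^TU+\sigma(Z)^T\epsilon_A,\qquad Y=\beta_0A+\alpha(Z)+f_y(Z)^TU+\epsilon_Y.$$

*Suppose that $\dim\epsilon_A\ge1$ and that, given $Z$, the vector $(U,\epsilon_A,\epsilon_Y)$ has mean zero and identity covariance. Suppose also that the stacked vector $(f_a,f_y,\sigma)$ equals $F_1(Z^{(1)})+F_2(Z^{(2)})$, where each summand has a nonsingular covariance matrix. Then $\beta_0$ uniquely minimizes the rank of the doubly centered table with entries $\operatorname{Cov}(A,Y-bA\mid z^{(1)},z^{(2)})$.*

Dominance and epistasis are unrestricted within each of the two groups. For inference we return to (1) and (2).

## 4 Estimation and inference with many weak interactions

### 4.1 Setting

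We consider sequences of distributions with

$$m\to\infty,\qquad m^2(\log n)^5/n\to0.\tag{5}$$

The second condition is weaker than the condition $m^3/n\to0$ used for inference by Ye et al. Fix $b_0\ge1$ and a sufficiently large constant $c_0$, and put $B=[-b_0-1,b_0+1]$.

**Assumption 3 (regularity).**

(i) $|\beta_0|\le b_0$, both $E(A\mid Z)$ and $E(Y\mid Z)$ are affine, and $E\exp(|R|/c_0)\le2$ for $R\in\{R_A,R_Y\}$.

(ii) Every $f=f_0+l^TZ+Z^TMZ$ with $M$ symmetric satisfies

$$c_0^{-1}(\|l\|^2+\|M\|_F^2)\le\operatorname{Var}f\le c_0(\|l\|^2+\|M\|_F^2),\qquad Ef^4\le c_0(Ef^2)^2.$$

(iii) Every such $f$ satisfies $E[f^2\operatorname{Var}\{R_A(R_Y-\beta_0R_A)\mid Z\}]\ge Ef^2/c_0$.

Part (ii) permits linkage disequilibrium. For example, it holds for independent blocks of bounded size whose joint genotype probabilities are bounded below. The variance bounds then follow by decomposing $f$ orthogonally into one-block and two-block terms. The moment bound is hypercontractivity (O'Donnell, 2014, Chapter 10).

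Fix $\rho\in(0,1)$ and set $\Gamma=(1+\rho)/(1-\rho)$. Let $\mathcal M$ be the class of models satisfying (1), (2), Assumptions 1 and 3, and

$$|x^Ty|\le\rho\|x\|\|y\|\quad\text{for all }x\in\operatorname{col}(K),\ y\in\operatorname{col}(K^T).\tag{6}$$

Condition (6) quantifies Assumption 2. In Example 1 it bounds the uncentered correlation between $\eta_A$ and $\eta_Y$. The class $\mathcal M$ includes unidentified models.

For $0<v\le1$, let $\mathcal M(r,v)$ be the subclass in which $\operatorname{rank}(K)\le r$ and some vector $\delta$ satisfies

$$V\succeq\delta\delta^T,\qquad\|\delta\|^2=v,\qquad\|P_{\operatorname{col}(H)}\delta\|\le\rho\|\delta\|.\tag{7}$$

Here $P_L$ is the orthogonal projection onto $L$. Thus one source of exposure heteroscedasticity has strength $v$ and a profile distinct from those of the confounders. The confounder interactions may be much stronger or much weaker than this source. Both $r$ and $v$ may vary with $n$. Define

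$$e_n(k)=\min\Big\{1,\ \frac{\Gamma^k}{v}\sqrt{\frac mn}\Big\}.$$

Constants denoted by $c$ or $c'$, or implicit in $\lesssim$ and $\asymp$, depend only on $(c_0,b_0,\rho)$. We write w.p.a.1 for "with probability approaching one, uniformly over the class under discussion."

Let $\hat R_A$ and $\hat R_Y$ be the residuals from least squares on $(1,Z)$. Regress $\hat R_A^2$ and $\hat R_A\hat R_Y$ on all monomials in $Z$ of degree at most two. Let $\hat V$ and $\hat C$ be the symmetric matrices of quadratic coefficients, and put $\hat H(b)=\hat C-b\hat V$. Lemma S3 shows that, for $t_n=c_1\sqrt{m/n}$ with a sufficiently large constant $c_1=c_1(c_0,b_0)$,

$$\|\hat C-C\|+(b_0+1)\|\hat V-V\|\le t_n\quad\text{w.p.a.1}.\tag{8}$$

### 4.2 An identification-robust confidence set

Let $\lambda_j^+(M)$ be the positive part of the $j$th largest eigenvalue of $M$, and let $\lambda_j^-(M)=\lambda_j^+(-M)$. Set $\lambda_0^\pm=\infty$ and $\lambda_j^\pm=0$ for $j>m$. Write $\hat\lambda_j^\pm(b)=\lambda_j^\pm\{\hat H(b)\}$.

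Under (6), corresponding positive and negative eigenvalues of $H$ differ in size by a factor of at most $\Gamma$ (Lemma S1). We retain the values of $b$ at which this holds up to sampling error:

$$\hat{\mathcal I}=\big\{b\in B:\ \hat\lambda_j^\pm(b)\le\Gamma\hat\lambda_j^\mp(b)+(1+\Gamma)t_n\ \text{ for both signs and all }j\ge1\big\}.$$

**Theorem 2.** *Assume (5).*

*(a) Over $\mathcal M$, we have $\beta_0\in\hat{\mathcal I}$ w.p.a.1.*

*(b) Over $\mathcal M(r,v)$, we have $\operatorname{diam}\hat{\mathcal I}\lesssim e_n(2r)$ w.p.a.1. If every nonzero eigenvalue of $H$ exceeds a sufficiently large constant multiple of $t_n$ in absolute value, the bound improves to $e_n(0)$ for every $r$.*

*(c) Let $r\le m/4$. Every confidence set $\mathcal J$ with asymptotic coverage at least 95% uniformly over $\mathcal M$ satisfies*

$$\liminf_n\sup_{\mathcal M(r,v)}P\{\operatorname{diam}\mathcal J\ge c\,e_n(2r)\}\ge3/4.$$

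### 4.3 A minimax estimator

An arbitrary point of $\hat{\mathcal I}$ need not be an optimal estimator. We select the point with the strongest evidence of a valid signal.

Moving from $\beta_0$ to $b'$ inserts an eigenvalue of order at least $v|\beta_0-b'|$ into one side of the spectrum. To measure this insertion, define

$$\Psi(b,b';u)=\prod_{j=0}^m\min\Big\{1,\ \frac{\hat\lambda^\pm_{j+1}(b')+2t_n}{\hat\lambda_j^\pm(b)\wedge u|b-b'|}\Big\}.$$

The sign is $+$ for $b'<b$ and $-$ for $b'>b$, and a factor with zero denominator equals one. With $c_\rho=(1-\rho^2)^2/2$, put

$$\hat v(b)=\sup\{u\in[0,1]:\Psi(b,b';u)\ge c_\rho\text{ for all }b'\in B\setminus\{b\}\}.$$

Let $\hat\beta$ be any point of $\hat{\mathcal I}$ with $\hat v(\hat\beta)\ge\frac12\sup_{b\in\hat{\mathcal I}}\hat v(b)$, and set $\hat\beta=0$ if $\hat{\mathcal I}$ is empty. The construction uses only the eigenvalues of $\hat H(b)$ along a line.

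**Theorem 3.** *Assume (5). Over $\mathcal M(r,v)$, we have $|\hat\beta-\beta_0|\lesssim e_n(r)$ w.p.a.1. Conversely, for $1\le r\le m/4$,*

$$\liminf_n\ \inf_{\check\beta}\ \sup_{\mathcal M(r,v)}P\{|\check\beta-\beta_0|\ge c\,e_n(r)\}\ge1/3,$$

*where the infimum is over all estimators based on the individual-level data.*

In this range of $r$, uniformly consistent estimation is therefore possible if and only if

$$\frac{nv^2}{m}\Big(\frac{1-\rho}{1+\rho}\Big)^{2r}\to\infty.$$

Identification tolerates almost $m/2$ interacting confounders. Uniform estimation tolerates only logarithmically many when their strengths are arbitrary.

The reason is that eigenvalues can be paired in more than one way. An unmatched eigenvalue at a wrong value of $b$ can take the partner of a somewhat smaller eigenvalue, which then takes the partner of a still smaller one. Geometrically decreasing confounders pass the mismatch down until it falls below the sampling noise. A gap in the spectrum stops this process, as Theorem 2(b) shows.

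## 5 Asymptotic normality with estimated polygenic scores

We now suppose that a fixed number of factors act at comparable strengths. Let $L=\operatorname{col}(C)+\operatorname{col}(V)$.

**Assumption 4 (separated spectrum).** The dimension $d$ of $L$ is fixed, $\|H\|+\|V\|\le c_0v$, and $nv^2\to\infty$. Nonzero eigenvalues of $H$ have absolute value at least $v/c_0$. The space $L\cap\ker H$ is nonzero, and $x^TVx\ge v\|x\|^2/c_0$ on it.

Let $W$ be an $m\times d$ matrix of score weights with orthonormal columns, computed from an independent sample. We require only that

$$\|P_LWx\|\ge c\|x\|\quad\text{for all }x\in\mathbb R^d,\quad\text{w.p.a.1}.\tag{9}$$

Under (9), $W^TH(b)W$ is congruent to the restriction of $H(b)$ to $L$. By Sylvester's law of inertia, the two have the same signature for every $b$. Error in the weights therefore does not move the estimand.

Start from $\bar b=\inf\{b\in B:\operatorname{sig}(W^T\hat H(b)W)\le0\}$. Let $\hat N$ project onto the eigenvectors of $W^T\hat H(\bar b)W$ whose eigenvalues have absolute value at most $(\|W^T\hat VW\|/\sqrt n)^{1/2}$. Put $\hat\Pi=W\hat NW^T$ and

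$$\tilde\beta=\frac{\operatorname{tr}(\hat\Pi\hat C)}{\operatorname{tr}(\hat\Pi\hat V)}.$$

The quantity $\operatorname{tr}\{\hat\Pi\hat H(b)\}$ is a linear contrast in the quadratic regression of $\hat R_A(\hat R_Y-b\hat R_A)$. Compute its Eicker–White standard error at $b=\tilde\beta$, treating $\hat\Pi$ as fixed. Divide by $\operatorname{tr}(\hat\Pi\hat V)$ to obtain $\widehat{\mathrm{se}}$.

**Theorem 4.** *Under (1), (2), (5), (9) and Assumptions 1–4,*

$$(\tilde\beta-\beta_0)/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1),\qquad\widehat{\mathrm{se}}\asymp1/(\sqrt n\,v)\ \text{ w.p.a.1}.$$

*This rate is minimax. Condition (9) holds for either of the following choices, computed from an independent sample of size $n$.*

*(a) Suppose that $nv^2\ge c_2m$ for a sufficiently large constant $c_2$. Take the left singular vectors of $[\hat V,\hat C]$ with singular values exceeding $t_n$.*

*(b) In Example 1, suppose that $a_0,y_0,s_0$ are fixed with $y_0s_0\neq0$, and that the Gram matrix of $(\eta_A,\eta_Y,\delta)$ has eigenvalues of order $v$. Fit the quadratic regressions of $\hat R_A^2$, $\hat R_A\hat R_Y$ and $\hat R_Y^2$. Take an orthonormal basis for their three gradients at the sample mean of $Z$.*

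Part (a) and the proof of Theorem 3 reveal an abrupt transition. When $nv^2\le m$, no estimator is uniformly consistent even under Assumption 4 with $d=3$. Once $nv^2\ge c_2m$, the error is $O_p(m^{-1/2})$.

Part (b) covers the design in which GENIUS-MAWII fails. There the linear terms locate $L$, and the only signal requirement is $nv^2\to\infty$.

## 6 Discussion

Heteroscedasticity can identify a causal effect even when the environmental factors that generate it include confounders. The absence of interaction is replaced by the absence of a shared interaction profile.

This robustness has a cost. In Example 1, the GENIUS moments have concentration of order $nv$, whereas the quadratic terms have concentration of order $nv^2$. Theorem 3 shows that no method avoids this cost over the interaction model. Large samples will be needed when variance effects are small, and GENIUS-MAWII remains preferable when its assumptions are credible.

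The results have several limitations. Assumption 2 cannot be verified from the data alone, so $\rho$ should be varied as a sensitivity parameter. The constant in $t_n$ depends on the regularity class, and we have not calibrated it for finite samples. The inference theory covers a constant causal effect and interactions linear in the SNPs, without observed covariates. We report no simulations or data analysis.

---

# Supplement

## S1 Proof of results in Section 3

### S1.1 A paired representation

Given a symmetric matrix $M$, write $\lambda_j^\pm=\lambda_j^\pm(M)$. Let $x_j^\pm$ be corresponding orthonormal eigenvectors, with $x_j^\pm=0$ when $\lambda_j^\pm=0$. For independent standard normal $U_j$, put

$$\eta_a=\sum_{j\ge1}\Big(\sqrt{\lambda_j^+}\,x_j^++\sqrt{\lambda_j^-}\,x_j^-\Big)U_j,\qquad\eta_y=\sum_{j\ge1}\Big(\sqrt{\lambda_j^+}\,x_j^+-\sqrt{\lambda_j^-}\,x_j^-\Big)U_j.\tag{S1}$$

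Then $(K+K^T)/2=M$. The variances of $z^T\eta_a$ and $z^T\eta_y$ are at most $2z^T|M|z$, where $|M|=(M^2)^{1/2}$.

Suppose that $M$ has $r$ eigenvalues of each sign. Then $K$ has rank $r$. The planes spanned by $x_j^+,x_j^-$ are mutually orthogonal, so the largest cosine in (6) is

$$\max_{j\le r}|\lambda_j^+-\lambda_j^-|/(\lambda_j^++\lambda_j^-)<1.$$

In particular, (6) holds if every ratio $\lambda_j^+/\lambda_j^-$ lies in $[1/\Gamma,\Gamma]$.

### S1.2 Proof of Theorem 1

Let $K=PDQ^T$ be a reduced singular value decomposition of rank $r$. Then $x^THx=(P^Tx)^TD(Q^Tx)$. The form $(u_1,u_2)\mapsto u_1^TDu_2$ on $\mathbb R^{2r}$ has $r$ positive and $r$ negative eigenvalues. The image of $x\mapsto(P^Tx,Q^Tx)$ has codimension $s$. Hence $H$ has between $r-s$ and $r$ eigenvalues of each sign, and

$$|\operatorname{sig}H|\le s.$$

Choose a $\nu$-dimensional subspace of $\ker H$ on which $V$ is positive definite. For $\tau>0$, the form $H+\tau V$ is positive definite on the sum of this subspace and the positive eigenspace of $H$. Since $V\succeq0$, it has no more negative eigenvalues than $H$. Arguing in the same way for $-H$, we obtain

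$$\operatorname{sig}(H+\tau V)\ge\operatorname{sig}H+\nu,\qquad\operatorname{sig}(H-\tau V)\le\operatorname{sig}H-\nu.$$

This proves (b). For $s=0$ it also shows that $\beta_0\in\mathcal I$, and that $\mathcal I=\{\beta_0\}$ when $\nu\geq1$.

The signature of $H(b)$ is nonincreasing in $b$, so $\mathcal I$ is an interval. If $\nu=0$, then $Vx=0$ for every $x\in\ker H$. Every $H(b)$ then vanishes on $\ker H$, and its restriction to $\operatorname{col}(H)$ is nonsingular near $\beta_0$. Thus $\mathcal I$ contains a neighborhood of $\beta_0$, which completes (a).

For (c), let $(A,Y)$ given $Z=z$ be centered normal with covariance

$$\sigma^2I+\begin{pmatrix}z^TVz&z^TCz\\z^TCz&0\end{pmatrix}.$$

For $b\in B$, the covariance of $(A,Y-bA)$ is $\sigma^2J_b$ plus a bounded matrix with off-diagonal entry $z^TH(b)z$. Here

$$J_b=\begin{pmatrix}1&-b\\-b&1+b^2\end{pmatrix}\succeq c_BI$$

for some $c_B>0$. Apply (S1) to $H(b)$, and take $(\xi_a,\xi_y)$ independently normal with covariance $\sigma^2(J_b-c_BI)$.

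The remaining covariance is diagonal, with entries $c_B\sigma^2+O(1)$ uniformly in $z$ and $b$. For large $\sigma$, it is realized by conditionally independent normal errors in the two equations. This gives (1) and (2) with effect $b$. Assumption 2 holds when $b\in\mathcal I$. ∎

### S1.3 Proof of Proposition 1

Put $\tau=\beta_0-b$ and $F=F_1+F_2$. The conditional covariance is $F^TJF$, where

$$J=\begin{pmatrix}\tau I&I/2&0\\I/2&0&0\\0&0&\tau I\end{pmatrix}.$$

Double centering leaves $2\tilde F_1(z^{(1)})^TJ\tilde F_2(z^{(2)})$, where the tildes denote centering. Each $\tilde F_i$ has values spanning the whole space. The table therefore has rank $\operatorname{rank}J=2\dim U+1\{\tau\ne0\}\dim\epsilon_A$. ∎

## S2 Proof of results in Section 4

### S2.1 Lemmas

We use Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9). For symmetric $M$ and nonsingular $S$, each ordered eigenvalue of $S^TMS$ equals the corresponding eigenvalue of $M$ times a number between the extreme eigenvalues of $S^TS$.

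**Lemma S1 (pairing).** *Under (6), $\lambda_j^\pm(H)\le\Gamma\lambda_j^\mp(H)$ for all $j\ge1$, and both vanish for $j>\operatorname{rank}K$.*

*Proof.* With $K=PDQ^T$ and $X=[P,Q]$, we have

$$H=XJX^T,\qquad J=\frac12\begin{pmatrix}0&D\\D&0\end{pmatrix}.$$

By (6), the eigenvalues of $X^TX$ lie in $[1-\rho,1+\rho]$. The nonzero eigenvalues of $H$ are those of $(X^TX)^{1/2}J(X^TX)^{1/2}$. Ostrowski's theorem places both $\lambda_j^\pm(H)$ in $[(1-\rho)D_{jj}/2,(1+\rho)D_{jj}/2]$. ∎

The next lemma bounds the product of the losses over all indices. This is what gives the exact base $\Gamma$ in the rates.

**Lemma S2 (insertion).** *Under (7), for each $\tau>0$ and each sign there are $\theta_j\in(0,1]$ with $\prod_{j\ge0}\theta_j\ge c_\rho$ such that*

$$\lambda_{j+1}^\pm(H\pm\tau V)\ge\theta_j\{\lambda_j^\pm(H)\wedge\tau v\},\qquad j\ge0.$$

*Proof.* By symmetry, consider the plus sign. Suppose that $H$ has $k$ positive eigenvalues, and put $p_j=\lambda_j^+(H)\wedge\tau v$. Let $x_0$ be the normalized projection of $\delta$ onto $\ker H$. By (7), $(\delta^Tx_0)^2\ge(1-\rho^2)v$.

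Compress $H+\tau V$ to the span of the $k$ positive eigenvectors and $x_0$. The compression dominates

$$X=\operatorname{diag}(p_1,\dots,p_k,0)+\tau\tilde\delta\tilde\delta^T,$$

where $\tilde\delta$ holds the coordinates of the projection of $\delta$. The eigenvalues of $X$ interlace:

$$\mu_1\ge p_1\ge\mu_2\ge\dots\ge p_k\ge\mu_{k+1}.$$

Moreover,

$$\det X=\tau(\delta^Tx_0)^2\prod_{j=1}^kp_j,\qquad(1-\rho^2)\tau v\le\mu_1\le2\tau v.$$

For $1\le j\le k$, set $\theta_j=\mu_{j+1}/p_j\le1$. Their product is $\tau(\delta^Tx_0)^2/\mu_1\ge(1-\rho^2)/2$. Set $\theta_0=1-\rho^2$ and $\theta_j=1$ for $j>k$. The claim follows because $\lambda_j^+(H+\tau V)\ge\mu_j$ for $1\le j\le k+1$. ∎

For the regression lemma, let $q(z)$ be an $L^2(P_Z)$-orthonormal basis of the polynomials of degree at most two. Put $q_i=q(Z_i)$ and $\hat G=n^{-1}\sum_iq_iq_i^T$.

Take $R,R'\in\{R_A,R_Y\}$ such that $E(RR'\mid Z)=g^Tq(Z)$ for some $g$, and put $\zeta=RR'-g^Tq(Z)$. Let $\hat g$ and $\hat\zeta_i$ be the coefficient and residuals from regressing $\hat R\hat R'$ on $q$.

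**Lemma S3.** *Assume (5) and Assumption 3.*

*(a) For any fixed collection of at most $9^m$ unit vectors $a$, we have $\max_a|a^T(\hat g-g)|\lesssim\sqrt{m/n}$ w.p.a.1.*

*(b) For each deterministic sequence of unit vectors $a$,*

$$a^T(\hat g-g)=\frac1n\sum_ia^Tq_i\zeta_i+o_p(n^{-1/2}),\qquad\frac1n\sum_i\big(a^T\hat G^{-1}q_i\hat\zeta_i-a^Tq_i\zeta_i\big)^2=o_p(1).$$

*Proof. Step 1: Gram matrices.* Any quadratic $f$ can be written as $Ef+l^Tz+\operatorname{tr}[M\{zz^T-\operatorname{Var}(Z)\}]$. Since $|z_j|\le2$, Assumption 3(ii) gives $\sup_z|f(z)|\lesssim m(Ef^2)^{1/2}$. Hence $\|q(z)\|\lesssim m$.

For $\omega\in\{\zeta,R,R'\}$, put $T_i=\omega_i^2+E(\omega_i^2\mid Z_i)$. Assumption 3(i) and Jensen's inequality give $(ET_i^k)^{1/k}\lesssim k^4$. Thus $\max_iT_i\lesssim(\log n)^4$ w.p.a.1. Cauchy–Schwarz and Assumption 3(ii) give $\|E(T_iq_iq_i^T)\|\lesssim1$.

For i.i.d. positive semidefinite $p\times p$ matrices with $\|X_i\|\le\Lambda$ and $\|EX_i\|\le1$, the matrix Bernstein inequality (Tropp, 2012) gives

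$$P\Big(\Big\|n^{-1}\sum_iX_i-EX_1\Big\|>x\Big)\le2p\exp\{-nx^2/(3\Lambda)\},\qquad0<x\le1.$$

After truncating $T_i$, this inequality and (5) yield

$$\|\hat G-I\|=o_p(1),\qquad\Big\|n^{-1}\sum_iT_iq_iq_i^T\Big\|\lesssim1\ \text{ w.p.a.1}.\tag{S2}$$

*Step 2: A maximal inequality.* For independent centered $X_i$, the bound $e^{x-x^2/2}\le1+x+x^2/2$ and Markov's inequality give

$$P\Big\{\Big|\sum_iX_i\Big|>x,\ \sum_i(X_i^2+EX_i^2)\le y\Big\}\le2e^{-x^2/(2y)};$$

see Bercu and Touati (2008). Apply this conditionally on $Z_1,\dots,Z_n$. Consider at most $N\to\infty$ pairs $(a,h)$, determined by the genotypes, with $\|a\|\le1$ and $|h|\le2$. By (S2) and a union bound,

$$\max_{(a,h)}\Big|n^{-1}\sum_ia^T\hat G^{-1}q_i\,h(Z_i)\,\omega_i\Big|\lesssim\sqrt{(\log N)/n}\quad\text{w.p.a.1}.\tag{S3}$$

*Step 3: Estimated residuals.* Write $\hat R=R-\ell(Z)$ and $\hat R'=R'-\ell'(Z)$, with $\ell,\ell'$ affine. The affine design has a Gram matrix bounded below w.p.a.1, and $E\|n^{-1}\sum_i(1,Z_i^T)^TR_i\|^2\lesssim m/n$. The coefficient vectors of $\ell$ and $\ell'$ are therefore $O_p(\sqrt{m/n})$ in norm. We have

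$$\hat R\hat R'=g^Tq+\zeta-\chi+\ell\ell',\qquad\chi=R\ell'+R'\ell.$$

The regression reproduces the quadratic $\ell\ell'$ exactly. By Assumption 3(ii), its coefficient vector has norm $O_p(m/n)$.

Apply (S3) with $h$ ranging over $1,z_1,\dots,z_m$, and use Cauchy–Schwarz. For any $N\ge1$ unit vectors determined by the genotypes, this gives

$$\max_a\Big|n^{-1}\sum_ia^T\hat G^{-1}q_i\chi_i\Big|=O_p\big(m\sqrt{\log(Nm)}/n\big).\tag{S4}$$

With $N=9^m$, the right side is $o_p(\sqrt{m/n})$. Together with (S3) for $\zeta$, this proves (a).

With $N=1$, the right side is $o_p(n^{-1/2})$. By (S2), replacing $\hat G^{-1}$ by $I$ in the term involving $\zeta$ makes a conditionally centered error with conditional variance $o_p(1/n)$. This proves the expansion in (b).

Finally, take $a=q_i/\|q_i\|$ and $N=n$ in (S3) and (S4). The fitted values of $\zeta$ are uniformly $O_p(m\sqrt{\log n/n})$, and those of $\chi$ are uniformly $O_p(m^2\sqrt{\log n}/n)$. Also, $\sup_z(|\ell|+|\ell'|)=O_p(m/\sqrt n)$. Hence, uniformly in $i$,

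$$|\hat\zeta_i-\zeta_i|\le o_p(1)(1+|R_i|+|R_i'|).$$

The last assertion now follows from (S2). ∎

For symmetric $M$, define $a_M$ so that $a_M^Tg$ is the trace of $M$ times the quadratic coefficient matrix of $g^Tq$. Assumption 3(ii) gives $\|a_M\|\asymp\|M\|_F$. To obtain (8), apply Lemma S3(a) with $M=xx^T$, where $x$ ranges over a $1/4$-net of the unit sphere with at most $9^m$ points.

### S2.2 Upper bounds in Theorems 2 and 3

Work on the event (8). Weyl's inequality gives $|\hat\lambda_j^\pm(b)-\lambda_j^\pm\{H(b)\}|\le t_n$ for all $j\ge1$ and $b\in B$. Lemma S1 then gives $\beta_0\in\hat{\mathcal I}$, proving Theorem 2(a).

We use the following consequence of induction. If $u_j\ge0$, $0<\theta_j\le1$ and $\theta_ju_j\le\Lambda u_{j+1}+t$ for $j<J$, with $\Lambda,t\ge0$, then

$$u_0\prod_{j<J}\theta_j\le\Lambda^Ju_J+t\sum_{j<J}\Lambda^j.\tag{S5}$$

*Theorem 2(b).* Let $b=\beta_0-\tau\in\hat{\mathcal I}$ with $\tau>0$; the other side is symmetric. Put $u_j=\lambda_j^+(H)\wedge\tau v$. Apply Lemma S2, the definition of $\hat{\mathcal I}$, the ordering $H(b)\succeq H$ and Lemma S1:

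$$\theta_ju_j\le\lambda_{j+1}^+\{H(b)\}\le\Gamma\lambda_{j+1}^-\{H(b)\}+2(1+\Gamma)t_n\le\Gamma^2\lambda_{j+1}^+(H)+2(1+\Gamma)t_n.$$

Since $\theta_ju_j\le\tau v$, we may replace $\lambda_{j+1}^+(H)$ by $u_{j+1}$. We have $u_0=\tau v$ and $u_{r+1}=0$, so (S5) gives $\tau v\lesssim\Gamma^{2r}t_n$. Boundedness of $B$ supplies the minimum with one.

Under the gap condition, use only the inequality with $j=\operatorname{rank}K$. It gives $c_\rho\{\lambda_j^+(H)\wedge\tau v\}\le2(1+\Gamma)t_n$. If the gap exceeds $2(1+\Gamma)t_n/c_\rho$, this forces $\tau v\lesssim t_n$.

*Theorem 3.* Lemma S2 and Weyl's inequality show that the $j$th factor of $\Psi(\beta_0,b';v)$ is at least $\theta_j$. Thus $\hat v(\beta_0)\ge v$ and $\hat v(\hat\beta)\ge v/2$. Since $\Psi$ is nonincreasing in $u$,

$$\Psi(\beta_0,\hat\beta;v/3)\ge c_\rho,\qquad\Psi(\hat\beta,\beta_0;v/3)\ge c_\rho.$$

Suppose that $\tau=\beta_0-\hat\beta>0$; otherwise exchange the signs. Define

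$$u_j=\begin{cases}\hat\lambda_j^+(\beta_0)\wedge(\tau v/3),&j\text{ even},\\\hat\lambda_j^-(\hat\beta)\wedge(\tau v/3),&j\text{ odd}.\end{cases}$$

Let $\vartheta_j$ be the $j$th factor of the first product for even $j$, and of the second product for odd $j$. Then $\prod_j\vartheta_j\ge c_\rho^2$.

For even $j$, membership of $\hat\beta$ in $\hat{\mathcal I}$ gives

$$\vartheta_ju_j\le\hat\lambda_{j+1}^+(\hat\beta)+2t_n\le\Gamma\hat\lambda_{j+1}^-(\hat\beta)+(3+\Gamma)t_n.$$

For odd $j$, membership of $\beta_0$ gives

$$\vartheta_ju_j\le\hat\lambda_{j+1}^-(\beta_0)+2t_n\le\Gamma\hat\lambda_{j+1}^+(\beta_0)+(3+\Gamma)t_n.$$

Capping at $\tau v/3$ yields $\vartheta_ju_j\le\Gamma u_{j+1}+(3+\Gamma)t_n$ in both cases. Let $J$ be the first even integer exceeding $\operatorname{rank}K$. Then $J\le r+2$ and $u_J\le t_n$. Now (S5) gives $\tau v\lesssim\Gamma^rt_n$. ∎

### S2.3 Lower bounds in Theorems 2 and 3

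We hide one eigenvalue in a random direction. The second moment calculation follows the approach used for spiked covariance matrices, as in Cai et al. (2015).

Let the $Z_j$ be independent centered Binomial$(2,1/2)$ variables. Let $V_0\succeq0$ and $C_0$ be diagonal matrices supported on the first $k\le m/2+1$ coordinates, with $\operatorname{tr}V_0\le2$. Take $\beta\in\mathbb R$, $\kappa\ge0$ and $\varsigma\in\{-1,1\}$ such that

$$\max\{|\beta|,\ \kappa,\ \operatorname{tr}|C_0|,\ \operatorname{tr}|C_0-\beta V_0|\}\le1/8.\tag{S6}$$

Let $w$ vanish on the first $k$ coordinates and have independent equiprobable entries $\pm(m-k)^{-1/2}$ elsewhere. Put $\phi_w(z)=(w^Tz)^2-1/2$ and

$$\Sigma_0(z)=\begin{pmatrix}1+z^TV_0z&z^TC_0z\\z^TC_0z&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\\beta&1\end{pmatrix}\begin{pmatrix}2&\varsigma\\\varsigma&2\end{pmatrix}\begin{pmatrix}1&\beta\\0&1\end{pmatrix}.$$

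Under $P_0$, let $(A,Y)$ given $Z$ be centered normal with covariance $\Sigma_0$. Under $P_w$, use covariance $\Sigma_0+\kappa\phi_wD$. Both matrices dominate $I/2$.

**Lemma S4.** *(a) Each $P_w$ arises from (1) and (2) with effect $\beta$,*

$$V=V_0+2\kappa ww^T,\qquad H=C_0-\beta V_0+\varsigma\kappa ww^T,$$

*and interactions given by (S1) for $H$. Assumptions 1 and 3 hold.*

*(b) If $\kappa\le c\sqrt{m/n}$ for a sufficiently small absolute constant $c$, then the total variation distance between $E_wP_w^n$ and $P_0^n$ is at most $1/10$ for large $n$.*

*Proof.* (a) Given $z$, the covariance of $A$ and $Y-\beta A$ is $-\beta-\varsigma\kappa/2+z^THz$. Both variances are at least $3/4+2\kappa(w^Tz)^2$.

A noninteracting normal confounder supplies the constant covariance and uses at most $3/16$ of each variance. Construction (S1) supplies $z^THz$ and uses at most $1/4+2\kappa(w^Tz)^2$. Conditionally independent normal errors supply the positive remainders.

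Assumptions 1 and 3(ii) hold for these independent SNPs. Each residual is distributed as a standard normal variable times a factor at most $2+|w^TZ|$, which gives Assumption 3(i). The conditional variance in Assumption 3(iii) is at least the determinant of the conditional covariance matrix, and hence at least $1/4$.

(b) Replace $\phi_w$ by $\bar\phi_w=\phi_w1\{|\phi_w|\le(\log n)^2\}$. By Hoeffding's inequality, this changes each product law by $o(1)$ in total variation, uniformly in $w$.

Put $\tilde D=\Sigma_0^{-1/2}D\Sigma_0^{-1/2}$, which is bounded. Given $Z$, Gaussian integration shows that the $P_0$-expectation of the product of the likelihood ratios for $w$ and $w'$ is

$$\det(I-\kappa^2\bar\phi_w\bar\phi_{w'}\tilde D^2)^{-1/2}\le1+\tfrac12\kappa^2\bar\phi_w\bar\phi_{w'}\operatorname{tr}\tilde D^2+c'\kappa^4\bar\phi_w^2\bar\phi_{w'}^2.$$

The expansion is valid because $\kappa(\log n)^2\to0$.

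The matrix $\tilde D$ depends only on the first $k$ SNPs, so it is independent of $(\phi_w,\phi_{w'})$. Direct calculation gives

$$E(\phi_w\phi_{w'})=\tfrac12(w^Tw')^2-\tfrac14\sum_jw_j^2w_j'^2\le\tfrac12(w^Tw')^2.$$

Truncation changes this expectation by $o(1/n)$. Also, $E(\phi_w^2\phi_{w'}^2)$ is bounded, and $n\kappa^4\to0$ by (5). The chi-squared divergence of the truncated mixture from $P_0^n$ therefore satisfies

$$1+\chi^2\le\{1+o(1)\}E\exp\{c'n\kappa^2(w^Tw')^2\}\le\{1+o(1)\}\Big(1-\frac{2c'n\kappa^2}{m-k}\Big)^{-1/2}.$$

The last step uses that $w^Tw'$ is an average of $m-k$ independent signs. Choosing $c$ small proves the claim. ∎

*Theorem 3.* Put $\tau=c\,e_n(r)$ and $x=\tau v$. Take $k=2r$, $\kappa=2x\Gamma^{-r}$ and

$$V_0=\operatorname{diag}(v,v,0,\dots),\qquad C_0=\operatorname{diag}\big(x,-x,\ \pm2x\Gamma^{-1},\dots,\pm2x\Gamma^{-(r-1)},\ 0,\dots\big),$$

where each $\pm$ denotes two entries. Consider $\beta=\varsigma\tau$ for $\varsigma=\pm1$. For small $c$, condition (S6) and the hypothesis of Lemma S4(b) hold uniformly in $r$.

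For $\varsigma=1$, we have

$$\lambda_j^-(H)=2x\Gamma^{1-j},\qquad\lambda_j^+(H)=2x\Gamma^{-j},\qquad1\le j\le r,$$

and the remaining eigenvalues vanish. The first coordinate vector lies in $\ker H$, and $\sqrt v$ times that vector satisfies (7). For $\varsigma=-1$, the signs are exchanged and the second coordinate vector serves instead. By Section S1.1, all these models belong to $\mathcal M(r,v)$.

Both mixtures are within $1/10$ of the same law $P_0^n$, and their effects differ by $2\tau$. Any estimator therefore has error at least $\tau$ with probability at least $2/5$ under one of them. ∎

When $r=1$ and $nv^2\le m$, the value of $\tau$ is constant. These models then meet the spectral conditions of Assumption 4 with $d=3$, for $c_0$ large enough in terms of $\rho$. This proves the impossibility statement after Theorem 4.

*Theorem 2(c).* Put $\tau=c\,e_n(2r)$ and $x=\tau v$. Take $k=2r+1$ and

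$$V_0=\operatorname{diag}(v,0,\dots),\qquad C_0=\operatorname{diag}\big(0,\ -x\Gamma^{-1},x\Gamma^{-2},\dots,-x\Gamma^{1-2r},x\Gamma^{-2r},\ 0,\dots\big).$$

Lemma S4(a) with $\beta=\kappa=0$ places $P_0$ in $\mathcal M(r,v)$ with effect zero.

For the alternatives, take $\beta=-\tau$, $\varsigma=-1$ and $\kappa=x\Gamma^{-2r-1}$. Their nonzero eigenvalues are given by

$$\lambda_j^+(H)=x\Gamma^{2-2j},\qquad\lambda_j^-(H)=x\Gamma^{1-2j},\qquad1\le j\le r+1,$$

so they belong to $\mathcal M$. Under $P_0^n$, the set $\mathcal J$ contains zero with probability at least $0.95-o(1)$. By Lemma S4(b), it contains $-\tau$ with probability at least $0.85-o(1)$. Its diameter is therefore at least $\tau$ with probability at least $0.8-o(1)$. ∎

## S3 Proof of Theorem 4

### S3.1 Asymptotic normality

Condition on a matrix $W$ satisfying (9). Put $\mu=\sqrt n\,v$, $H_W=W^THW$ and $V_W=W^TVW$.

The map $P_LW$ is a bijection from $\mathbb R^d$ onto $L$, with singular values in $[c,1]$. By Section S1.2, Assumption 4 and Ostrowski's theorem, $H_W$ has equally many positive and negative eigenvalues, all of order $v$. Its kernel is nonzero, and $x^TV_Wx\gtrsim v\|x\|^2$ on that kernel. Since $d$ is fixed, Lemma S3(b) gives

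$$\|W^T(\hat C-C)W\|+\|W^T(\hat V-V)W\|=O_p(v/\mu).\tag{S7}$$

Let $x=x_++x_0$, with $x_+$ in the positive eigenspace of $H_W$ and $x_0$ in its kernel. We have $x^TV_Wx\ge\frac12x_0^TV_Wx_0-x_+^TV_Wx_+$. Using this for small $\tau>0$, and monotonicity for larger $\tau$, gives

$$x^T(H_W+\tau V_W)x\gtrsim v(\tau\wedge1)\|x\|^2.$$

These vectors form a space of dimension greater than $d/2$. By (S7), the sample signature is positive at every $b\in B$ below $\beta_0-O_p(1/\mu)$. By symmetry, it is negative above $\beta_0+O_p(1/\mu)$. Thus $\bar b-\beta_0=O_p(1/\mu)$, and

$$W^T\hat H(\bar b)W=H_W+O_p(v/\mu).$$

The threshold defining $\hat N$ has order $v/\sqrt\mu$, so it separates the zero eigenvalues of $H_W$ from the others w.p.a.1. Let $N$ project onto $\ker H_W$. The perturbation is $O_p(v/\mu)$ and the gap has order $v$, so the Davis–Kahan theorem gives $\|\hat N-N\|=O_p(1/\mu)$. Since $H_WN=0$,

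$$\operatorname{tr}(\hat NH_W)=\operatorname{tr}\{(\hat N-N)H_W(\hat N-N)\}=O_p(v/\mu^2)=o_p(n^{-1/2}).$$

Put $\Pi=WNW^T$. Let $\zeta$ be $R_A(R_Y-\beta_0R_A)$ minus its conditional mean given $Z$. The last display, (S7) and Lemma S3(b) yield

$$(\tilde\beta-\beta_0)\operatorname{tr}(\hat\Pi\hat V)=\frac1n\sum_ia_\Pi^Tq_i\zeta_i+o_p(n^{-1/2}).$$

Also, $\operatorname{tr}(\hat\Pi\hat V)=\operatorname{tr}(\Pi V)\{1+o_p(1)\}$, and $\operatorname{tr}(\Pi V)\asymp v$.

By Assumption 3, the summands have variance $s_n^2\asymp1$. Hölder's inequality bounds their third absolute moments. Lyapunov's theorem therefore applies.

Let $\hat s(M)$ be $\sqrt n$ times the Eicker–White standard error of $\operatorname{tr}\{M\hat H(b)\}$ at $b=\tilde\beta$. The regression residuals are linear in $b$, and $\tilde\beta$ is consistent. Lemma S3(b) and the law of large numbers give $\hat s(\Pi)=s_n+o_p(1)$.

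The function $\hat s$ is a seminorm, and it is $O_p(1)$ on an orthonormal basis of the fixed-dimensional space $\{WXW^T:X=X^T\}$. Hence $\hat s(\hat\Pi)=s_n+o_p(1)$. This proves the normal limit and the order of $\widehat{\mathrm{se}}$. The argument holds along every sequence of matrices satisfying (9), so the conditioning can be removed.

For optimality, let $V_0$ be diagonal with $d$ entries equal to $v$ and the rest zero. Use the Gaussian construction of Theorem 1(c) with a fixed large $\sigma$, $V=V_0$ and $C=\pm\tau V_0$. The effects are $\pm\tau$, $H=0$, and Assumptions 1–4 hold for the independent SNPs of Section S2.3. The Kullback–Leibler divergence between the two product laws is $O(nv^2\tau^2)$. Le Cam's two-point bound, with $\tau$ a small multiple of $1/\mu$, gives the claimed rate.

### S3.2 The two choices of weights

Suppose that $\operatorname{col}(X)=L$ and that $W$ holds the top $d$ left singular vectors of $\hat X$. The singular value decomposition gives

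$$\|(I-P_L)W\|\le\|\hat X-X\|/\sigma_d(\hat X).\tag{S8}$$

(a) Take $X=[V,C]$. Write $x\in L$ as $x_1+x_0$, with $x_1\in\operatorname{col}(H)$ and $x_0\in L\cap\ker H$. Assumption 4 gives

$$\|Hx\|\ge v\|x_1\|/c_0,\qquad\|Vx\|\ge v\|x_0\|/c_0-c_0v\|x_1\|.$$

Since $H=C-\beta_0V$, it follows that $\sigma_d(X)\gtrsim v$. For large $c_2$, this exceeds $3t_n$. On the event (8), exactly $d$ singular values of $\hat X$ then exceed $t_n$, and the right side of (S8) is at most $1/2$. This proves (9).

(b) In Example 1, the gradients at zero of $\operatorname{Var}(A\mid z)$, $\operatorname{Cov}(A,Y-\beta_0A\mid z)$ and $\operatorname{Var}(Y-\beta_0A\mid z)$ are

$$2(a_0\eta_A+s_0\delta),\qquad y_0\eta_A+a_0\eta_Y,\qquad2y_0\eta_Y.$$

The corresponding gradients for $(A,Y)$ are a linear transformation of these with bounded inverse. They form a matrix $X$ with column space $L$ and $\sigma_3(X)\gtrsim\sqrt v$.

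All three conditional moments are quadratic. Lemma S3(a) and a net argument bound the error in their linear coefficients by $O_p(\sqrt{m/n})$. Evaluating at the sample mean adds an error of the same order. Finally,

$$\frac{m}{nv}=\frac{m/\sqrt n}{\sqrt n\,v}\to0,$$

so the right side of (S8) is $o_p(1)$, and (9) follows. ∎
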